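# Domination Analysis and Approximate Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutin, Vainshtein and Yeo called a combinatorial optimization (CO) problem $\mathcal{DOM}$-easy if it has a polynomial time algorithm with inverse polynomial domination ratio. We relate this property to approximate counting. Let $\mathcal F$ be a family of efficiently recognizable sets of binary vectors, closed under fixing variables and under Cartesian products. We prove that `weighted max 4-SAT`, restricted to the sets of $\mathcal F$, has polynomial size circuits with inverse polynomial domination ratio if and only if polynomial size circuits can approximate the cardinalities of these sets. When the cost may be given by an arbitrary circuit, the same equivalence holds for randomized polynomial time algorithms. We also classify all valued constraint problems over finite Boolean languages. Each is $\mathcal{DOM}$-easy, or equivalent for polynomial size circuits to approximately counting independent sets in bipartite graphs, or $\mathcal{DOM}$-hard unless P=NP.

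*Keywords:* Combinatorial Optimization; Domination analysis; Approximate counting; Constraint satisfaction

## 1 Introduction

The domination ratio of Glover and Punnen [10] is the fraction of feasible solutions that a heuristic is guaranteed to match or beat. Gutin, Vainshtein and Yeo [13] called a CO problem $\mathcal{DOM}$-easy if an inverse polynomial ratio is attainable in polynomial time, and $\mathcal{DOM}$-hard otherwise. They placed `max cut` and `weighted max` $k$`-SAT` in the first class and, assuming P≠NP, `max independent set` in the second. They also pointed out that the class of a given problem is often difficult to determine.

Subsequent papers obtained better ratios and further hardness results for individual problems, see, e.g., [2, 3, 17]. We look for a general criterion. One sufficient condition is folklore. If the feasible solutions can be approximately counted, then under self-reducibility they can be sampled [16], and the best of many samples has ratio close to 1. This condition does not appear necessary, since an algorithm may study the cost function and return a highly atypical solution.

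We prove that it is necessary, provided that the feasible sets are closed under fixing variables and under products, and the costs are rich enough. For polynomial size circuits, the costs of `weighted max 4-SAT` suffice (Theorem 3.2). For randomized algorithms, we allow all costs given by circuits (Theorem 4.2). In both cases even the ratio $2^{-n^{1-\epsilon}}$ on $n$ variables implies approximate counting, and hence a ratio tending to 1.

We then classify all Boolean valued constraint problems with a finite language (Theorem 5.1), a class containing the three problems named above. A third type of problem appears. For polynomial size circuits, it is exactly as hard as approximating #BIS, the number of independent sets in a bipartite graph. That task is not known to be either tractable or NP-hard [8, 18]. An example is `max cut` in which one side must be a down-set of a given partial order. The corresponding trichotomy for counting is due to Dyer, Goldberg and Jerrum [9].

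The $\mathcal{DOM}$-hardness proofs in [13] use inapproximability of the optimum. Our main argument is different. We encode a witness for an NP-hard problem in the solution counts of many instances, so that almost every element of their product spells out the witness. An algorithm that is not beaten by almost all solutions must then find a witness. If it uses the encoded information, it can count. If it does not, it solves an NP-hard problem, and again it can count.

The proofs borrow several standard tools. Section 3 uses the hybrid argument [24] and Nisan's minimax argument from [14], in the spirit of the circuit upper bound for membership comparable sets [19]. Section 4 uses lower bounds by hashing [12] and Occam's razor [4].

## 2 Terminology and Notation

We write all problems as minimization problems. An instance specifies a set $F\subseteq\{0,1\}^n$ of feasible solutions and a cost $f$. Its length in bits is $L\ge n$. The *ratio* of $x\in F$ is the fraction of $y\in F$ with $f(y)\ge f(x)$. An algorithm has *domination ratio* $q(n,L)$ if, whenever $F\neq\emptyset$, it returns a feasible solution of ratio at least $q(n,L)$. Checking its output therefore decides whether $F$ is empty. We use the following observation throughout.

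(∗) *If the domination ratio is $q$ and the fraction of feasible solutions of cost above $v$ is less than $q$, then the returned solution has cost at most $v$.*

A problem is *$\mathcal{DOM}$-easy* if a deterministic polynomial time algorithm has ratio $L^{-c}$ for some constant $c$. A ratio is *weak* if it has the form $2^{-n^{1-\epsilon}}L^{-c}$ for constants $0<\epsilon<1$ and $c$.

Randomized algorithms run in polynomial time and meet their guarantee with probability at least $2/3$. Repeating one and keeping the best feasible output makes the error exponentially small. Fixing the coins then gives polynomial size circuits [1].

A *family* $\mathcal F$ assigns to each description $I$ a set $F(I)\subseteq\{0,1\}^n$ with $n\le |I|$, membership in which is decidable in polynomial time. Let $F_u$ denote the set of members of $F$ with prefix $u$. The family is *closed* if descriptions of $F(I)_u$ and of $F(I_1)\times\dots\times F(I_k)$ can be computed in polynomial time from $I,u$ and from $I_1,\dots,I_k$, respectively. Examples are matchings, down-sets, and independent sets in graphs of maximum degree at most $\Delta$, in each case with some values prescribed. The prescribed values can be eliminated in these examples by deleting the forced variables.

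In `min circuit`$(\mathcal F)$ we minimize over $F(I)$ a rational cost computed by a given Boolean circuit. In `weighted max 4-SAT`$(\mathcal F)$ the cost is the total weight of violated clauses, each having at most four literals. Up to an additive constant, these costs are exactly the rational polynomials of degree at most 4. Indeed, $x_1\cdots x_r$ is the violation indicator of one clause, and $1-x_1\cdots x_r$ is the sum of those of the other $2^r-1$ clauses on the same variables.

To *approximately count* $\mathcal F$ is to compute $|F(I)|$ within a factor $1\pm1/m$, given $I$ and $m$ in unary. A randomized algorithm for this task is an *FPRAS*. With an NP oracle, every family has an FPRAS [16, 22]. We record the easy direction of our results.

**Proposition 2.1** *If a closed family $\mathcal F$ has an FPRAS, then for every $c$ the problem* `min circuit`$(\mathcal F)$ *has a randomized algorithm with domination ratio $1-L^{-c}$. The same implication holds for polynomial size circuits.*

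**Proof:** Let $\delta=L^{-c}$. As in [16], extend a prefix $u$ one bit at a time, with probabilities proportional to estimates of $|F_{u0}|$ and $|F_{u1}|$. With inverse polynomial accuracy, the result is within total variation distance $\delta/2$ of uniform. At least a fraction $\delta$ of $F$ has ratio at least $1-\delta$. So the best feasible one among $O(L/\delta)$ samples has this ratio, except with probability below $2^{-L-1}$. For circuits, fix the coins. □

## 3 $\mathcal{DOM}$-hard Problems

Let $Q$ be a problem in NP that is NP-hard under Turing reductions. We assume that the witnesses of an instance $\varphi$ are vectors $a\in\{0,1\}^k$, where $k=k(\varphi)\le|\varphi|$. An algorithm *separates* disjoint sets of strings $X_0,X_1$ if it outputs $b$ on every member of $X_b$. We regard a member of $X_b$ as a *hint* for the bit $b$. The next lemma says that hints which can be exploited can also be decoded.

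**Lemma 3.1** *Let $X_0,X_1$ be separated by a randomized algorithm with an NP oracle. Suppose that for some polynomial $p$, every $s$, and all distributions $D_0,D_1$ on the strings of length at most $s$ in $X_0,X_1$, there are an integer $N\le p(s)$ and a circuit $H$ of size at most $p(s)$ with the following property. If $|\varphi|\le s$, $a$ is a witness of $\varphi$, and hints $z_{ij}$ $(i\le k,\ j\le N)$ are drawn independently from $D_{a_i}$, then $H(\varphi,(z_{ij}))$ is a witness of $\varphi$ with probability at least $2/3$.*

*Then polynomial size circuits separate $X_0$ and $X_1$.*

**Proof:** Fix $m$ and consider only the strings of length at most $m$ in $X_0,X_1$. We may assume that both sets contain such strings. Choose $s\ge m$, polynomial in $m$, so that the oracle queries made on these strings reduce to instances of $Q$ of length at most $s$. For given $D_0,D_1$, a *blank run* of the corresponding circuit $H$ draws all hints from $D_0$.

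Suppose first that, for some $D_0,D_1$, a blank run finds a witness with probability at least $1/3$ for every positive instance of length at most $s$. Since $2^{s+1}(2/3)^{2s+2}<1$, there are $2s+2$ fixed $s\times N$ arrays of hints such that every positive instance is solved using one of them. This gives a circuit of size polynomial in $s$ that decides $Q$ up to length $s$. Substitute it for the oracle, reduce the error and fix the coins. The resulting circuit separates the two sets.

Otherwise, for all $D_0,D_1$ there is an instance $\varphi$, with a witness $a$, on which a blank run succeeds with probability below $1/3$. Change the distributions of the $z_{ij}$ from $D_0$ to $D_{a_i}$, one at a time. Some change raises the success probability by at least $\eta=1/(3sp(s))$. By averaging, we can fix the other hints and keep this gap. Checking the output of $H$ then gives a circuit $C$ with one output bit, of size at most a fixed polynomial in $s$, such that
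$$\mathbb E_{z\sim D_1}C(z)-\mathbb E_{z\sim D_0}C(z)\ge\eta .$$

Consider the game in which one player chooses such a circuit, the other chooses $(z_0,z_1)\in X_0\times X_1$, and the payoff is $C(z_1)-C(z_0)$. By the minimax theorem, some distribution on circuits satisfies $\mathbb E\,C(z_1)-\mathbb E\,C(z_0)\ge\eta$ for all pairs. By Hoeffding's inequality, the average of some $O(m/\eta^2)$ circuits is within $\eta/3$ of $\mathbb E\,C(z)$ for every $z$ of length at most $m$. Comparing this average with a threshold separates the two sets. □

The two cases are distinguished separately for each length, so no complexity assumption is needed.

**Theorem 3.2** *For a closed family $\mathcal F$ the following are equivalent.*

(a) `weighted max 4-SAT`$(\mathcal F)$ *has polynomial size circuits with a weak domination ratio.*

(b) *For every $c$,* `min circuit`$(\mathcal F)$ *has polynomial size circuits with domination ratio $1-L^{-c}$.*

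(c) *Polynomial size circuits can approximately count $\mathcal F$.*

**Proof:** Proposition 2.1 shows that (c) implies (b), and (b) clearly implies (a). Assume (a).

Consider strings $z=(I,l,\theta,1^m)$, where $F(I)\ne\emptyset$, $l$ is a coordinate, and $\theta\in[0,1]$ is a multiple of $1/m$. Put
$$e(z)=\Pr_{x\in F(I)}[x_l=1]-\theta .$$
Let $X_0$ consist of the strings with $e(z)\le-1/m$, and $X_1$ of those with $e(z)\ge1/m$. Approximate counting with an NP oracle separates these sets. For $Q$ take `one-in-three SAT` [20]: given triples of variables, assign values so that each triple contains exactly one 1.

We verify the hypothesis of Lemma 3.1. Given $s,D_0,D_1$, let $e_b$ be the mean of $e(z)$ under $D_b$. Then $e_1-e_0\ge2/s$. Put $\zeta=1/(120s^2)$, and build into $H$ multiples $\tilde e_b$ of $\zeta$ with $|\tilde e_b-e_b|\le\zeta$. Thus $\tilde e_1-\tilde e_0\ge1/s$.

Given $\varphi$ and the hints, $H$ forms the product $F$ of the $kN$ sets that the hints describe. Let $x_{ij}$ be the coordinate designated by $z_{ij}$, and $\theta_{ij}$ its threshold. Define
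$$Y_i=\frac1N\sum_{j=1}^N(x_{ij}-\theta_{ij}),\qquad y_i=\frac{Y_i-\tilde e_0}{\tilde e_1-\tilde e_0},$$
$$f=\sum_{i=1}^k y_i^2(1-y_i)^2+\sum_{\{i,i',i''\}\in\varphi}(y_i+y_{i'}+y_{i''}-1)^2 .$$
The cost $f$ has degree at most 4. The circuit $H$ applies (a) to $(F,f)$ and rounds each $y_i$ to the nearer of 0 and 1.

Suppose that the hints are drawn according to a witness $a$, and put $\tau=2s\exp(-N\zeta^2/2)$. By Hoeffding's inequality, with probability at least $1-\tau$ we have $|\frac1N\sum_je(z_{ij})-e_{a_i}|\le\zeta$ for all $i$. Fix such hints.

The factors of a uniform element of $F$ are independent. By Hoeffding's inequality again, all but a fraction $\tau$ of $F$ satisfies $|Y_i-e_{a_i}|\le2\zeta$ for all $i$. For these solutions $|y_i-a_i|\le3\zeta s=1/(40s)$. There are at most $s$ variables and $s$ triples, so
$$f\le(4s+9s)/(40s)^2<1/100 .$$

Our instance has $n\le s^2N$ and $L\le(2sN)^{O(1)}$. Taking $N=(2s)^C$ for a large constant $C$ gives $\tau<\min\{1/3,\,2^{-n^{1-\epsilon}}L^{-c}\}$. By (∗), the returned solution has $f\le1/100$. Hence each $y_i$ is within $1/5$ of 0 or 1, and each triple has sum within $1/10$ of 1. After rounding, each sum is an integer within $7/10$ of 1, so $H$ outputs a witness.

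By Lemma 3.1, polynomial size circuits separate $X_0$ and $X_1$. Trying all $\theta$, we can estimate $\Pr_{x\in F(I)}[x_l=1]$ within $2/m$.

To count a nonempty set $F$, start with the empty prefix $u$ and repeatedly append a bit whose estimated probability in $F_u$ is at least $1/2$. For $m\ge8$ each chosen bit has true conditional probability at least $1/4$. The product of these $n$ probabilities is $1/|F|$. For $m$ a large multiple of $n$, the product of the estimates has relative error $O(n/m)$. □

Thus hardness of approximate counting gives $\mathcal{DOM}$-hardness. For instance, independent sets in graphs of maximum degree $\Delta$ can be approximately counted in polynomial time if $\Delta\le5$ [23]. For $\Delta\ge6$ the task is NP-hard under randomized reductions [21]. Consequently:

**Corollary 3.3** *Consider* `weighted max 4-SAT` *over the independent sets of graphs of maximum degree at most $\Delta$. If $\Delta\le5$, it has randomized algorithms with domination ratio $1-L^{-c}$ for every $c$. If $\Delta\ge6$, it has no polynomial time algorithm with a weak ratio, and so is $\mathcal{DOM}$-hard, unless* NP ⊆ P/poly.

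The exponent $1-\epsilon$ cannot be replaced by 1 here, since the empty set has ratio at least $2^{-n}$.

## 4 $\mathcal{DOM}$-easy Problems

For `min circuit`$(\mathcal F)$ we can dispense with nonuniformity. We first show that a domination algorithm can replace random samples in any search whose outcome can be scored.

A *sampling procedure* is a randomized polynomial time algorithm that may, in at most two rounds, list nonempty sets of $\mathcal F$ and receive an independent uniform element of each. A *score* is a circuit assigning rational numbers to the possible outputs.

**Lemma 4.1** *Let $\mathcal F$ be closed, and let* `min circuit`$(\mathcal F)$ *have a randomized algorithm with a weak ratio. For every sampling procedure $\mathcal P$ there is a randomized algorithm $\mathcal P^*$, using no samples, that receives the input of $\mathcal P$, a score, and an integer $m\geq 2$ in unary, and has the following property. For every $v$, if $\mathcal P$ scores at least $v$ with probability at least $1/m$, then $\mathcal P^*$ does so with probability at least $1-1/m$.*

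**Proof:** Suppose that there is one round. Choose coins for $N$ independent runs of $\mathcal P$, and let $F$ be the product of all the sets they request. An element of $F$ completes all the runs. Let its cost be minus their best score.

The expected fraction of $F$ with cost above $-v$ is at most $e^{-N/m}$. With probability at least $1-1/(2m)$, this fraction is at most $2me^{-N/m}$. The number of variables is at most $N$ times a polynomial in the input length. Hence, for a suitable polynomial $N$, the fraction is below the weak ratio. Run the domination algorithm with error at most $1/(2m)$, and return the output of the best run. The claim follows from (∗).

Suppose that there are two rounds. With probability at least $1/(2m)$, the state after the first round has conditional success probability at least $1/(2m)$. Apply the one-round case to the remainder of $\mathcal P$. This gives a one-round procedure with success probability at least $1/(4m)$, to which we apply the one-round case again. □

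On inputs for which $\mathcal P$ would request an empty set, $\mathcal P^*$ halts in polynomial time with an arbitrary output.

**Theorem 4.2** *For a closed family $\mathcal F$ the following are equivalent.*

(a) `min circuit`$(\mathcal F)$ *has a randomized algorithm with a weak domination ratio.*

(b) *For every $c$, it has a randomized algorithm with domination ratio $1-L^{-c}$.*

(c) *$\mathcal F$ has an FPRAS.*

**Proof:** By Proposition 2.1, we need only show that (a) implies (c). Let $F\subseteq\{0,1\}^n$ be a nonempty set of $\mathcal F$ and let $Z=|F|$. We will compute, with probability at least $3/4$, a number between $2^{-11}Z$ and $12Z$. Applying this to a power $F^k$ and taking the $k$th root gives an FPRAS.

We first use samples to construct advice that certifies a good lower bound on $Z$. Then we remove the samples by Lemma 4.1. Until the final paragraph, assume $Z\ge2^{11}$ and let $\ell=\lfloor\log_2Z\rfloor-10$. Put
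$$\delta=\frac1{48n},\qquad d=n+10+\lceil\log_2(1/\delta)\rceil,\qquad t=2d/\delta,$$
and let $M$ be the least power of two with $M\ge2t/\delta$.

*Questions.* A *question* is a pair $z=(u,\theta)$, where $|u|<n$ and $\theta\in\{1/M,\dots,1\}$. If $F_u\neq\emptyset$, let $\mu(u)=|F_{u1}|/|F_u|$. The *answer* $b(z)$ is 1 if $\theta\le\mu(u)$ and 0 otherwise. The question is *clear* if $|\theta-\mu(u)|\ge1/M$.

Let $D$ be the following distribution on questions: $u$ is a prefix of uniformly random length less than $n$ of a uniform element of $F$, and $\theta$ is uniform. A tuple $\mathbf z\sim D^t$ is clear, meaning that all its questions are clear, with probability at least $1-2t/M\ge1-\delta$. By estimating each $\mu(u)$, a one-round sampling procedure $\mathcal R$ finds the answer vector $b(\mathbf z)$ of any clear tuple with probability at least $1-\delta$.

*Short lists of answers.* Let $g$ and $h$ be $\ell\times n$ and $n\times t$ matrices over $GF(2)$, and let $y\in\{0,1\}^\ell$, $r\in\{0,1\}^n$. Consider the procedure that obtains $c$ from $\mathcal R(\mathbf z)$ and outputs $hc\oplus r$. Give an output $w$ score 1 if $w\in F$ and $gw=y$, and score 0 otherwise. Lemma 4.1 with $m=8$ yields an algorithm $B(\mathbf z,g,y,h,r)$. We say that it *succeeds* if it scores 1.

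With $g,y,h,r$ and $x\in F$ uniform and independent, define
$$\alpha(\mathbf z)=\Pr[B(\mathbf z,g,y,h,r)\text{ succeeds}],$$
$$\beta(\mathbf z,c)=\Pr[B(\mathbf z,g,gx,h,hc\oplus x)\text{ succeeds}].$$
For clear $\mathbf z$ we have $\beta(\mathbf z,b(\mathbf z))\ge7/8$. Call $\mathbf z$ *helpful* if $\alpha(\mathbf z)\ge1/4$, and let $\Lambda(\mathbf z)=\{c:\beta(\mathbf z,c)\ge1/2\}$.

We claim that $|\Lambda(\mathbf z)|<2^{n+10}$ unless $\mathbf z$ is helpful. We use the leftover hash lemma [15] in this form: if $A$ is a uniform binary matrix with $j$ rows, and $w$ is independent and uniform on at least $2^{j+10}$ vectors, then $(A,Aw)$ is within total variation distance $1/64$ of uniform.

Suppose $|\Lambda(\mathbf z)|\ge2^{n+10}$ and choose $c$ uniformly from $\Lambda(\mathbf z)$. Apply the lemma first to $(h,hc)$ and then to $(g,gx)$. It shows that $(g,gx,h,hc\oplus x)$ is within $1/32$ of uniform. Thus $\alpha(\mathbf z)\ge1/2-1/32$, proving the claim.

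Take polynomially many independent choices of $x,g,h$ and the coins of $B$. Let the test $V$ accept $(\mathbf z,c)$ if the resulting empirical value of $\beta(\mathbf z,c)$ is at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all these empirical values are accurate within $1/8$. We then call $V$ *valid*. A valid test accepts $(\mathbf z,b(\mathbf z))$ for every clear $\mathbf z$, and accepts $(\mathbf z,c)$ only if $c\in\Lambda(\mathbf z)$.

*Predicting an answer.* A *predictor* consists of a test $V$, a tuple $\mathbf z\sim D^t$, a uniform set $S$ of $t/2$ positions, the answers $b(z_j)$ for $j\in S$, a uniform position $i\notin S$, and coins for $\mathcal R^*$. Given a question $z$, it replaces $z_i$ by $z$ to obtain $\mathbf z'$. It runs $\mathcal R^*$ on $\mathbf z'$ with $m=1/\delta$. Here a vector $c$ scores 1 if $V$ accepts $(\mathbf z',c)$ and $c$ agrees with the stored answers on $S$, and scores 0 otherwise. The predictor outputs the $i$th bit of the returned vector.

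Suppose that $V$ is valid and that a tuple from $D^t$ is helpful with probability less than $\delta$. Let $z\sim D$. Then $\mathbf z'\sim D^t$ is independent of $(S,i)$. Given $\mathbf z'$ and $S$, the run of $\mathcal R^*$ does not depend on $i$. A wrong prediction requires one of the following events.

1. The tuple $\mathbf z'$ is helpful.
2. It is not clear.
3. It is clear, but $\mathcal R^*$ does not score 1.
4. It is not helpful, but some member of $\Lambda(\mathbf z')$ differs from $b(\mathbf z')$ in at least $d$ positions, none of them in $S$.
5. The returned vector has fewer than $d$ wrong positions, and $i$ is one of them.

The first three events each have probability at most $\delta$. The fourth has probability at most $2^{n+10-d}\le\delta$, and the fifth at most $2d/t=\delta$. So the error probability is at most $5\delta$.

A fixed predictor defines a distribution $\nu$ on $\{0,1\}^n$: after a prefix $u$, append the prediction for $(u,\theta)$, where $\theta$ is fresh and uniform. We can sample from $\nu$, and we can compute $\nu(x)$ by trying all $\theta$ at each prefix. Coupling one bit at a time shows that the expected total variation distance between $\nu$ and the uniform distribution on $F$ is at most $n(5\delta+1/M)\le1/8$. Hence the distance is at most $1/4$ with probability at least $1/2$.

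*Lower bounds on $Z$.* We allow two kinds of *advice*. Each defines an efficiently samplable random variable $W\ge0$.

The first kind is a pair $(\ell',\mathbf z)$ with $1\le\ell'\le n$. Run $B$, with $\ell'$ in place of $\ell$, on uniform $g,y,h,r$. Put $W=2^{\ell'}$ if it succeeds and $W=0$ otherwise. For each $g$, at most $Z$ values of $y$ permit success, so $\mathbb EW\le Z$.

The second kind is a predictor with arbitrary stored data. Draw $x\sim\nu$, and put $W=1/\nu(x)$ if $x\in F$ and $W=0$ otherwise. Again $\mathbb EW\le Z$. For malformed advice put $W=0$.

Thus every advice string satisfies $\Pr[W>12Z]\le1/12$. Call advice *good* if $\Pr[W\ge2^{-11}Z]\ge1/4$. The pair $(\ell,\mathbf z)$ is good when $\mathbf z$ is helpful.

A predictor is good when $\nu$ is within $1/4$ of uniform on $F$. To see this, consider the $x$ with $x\notin F$ or $\nu(x)>2/Z$. Each has uniform probability at most $\nu(x)/2$, so their total $\nu$-probability is at most $1/2$. Every other $x$ drawn from $\nu$ gives $W\ge Z/2$.

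*Finding good advice.* A sampling procedure guesses $\ell$ uniformly in $\{1,\dots,n\}$ and chooses the kind of advice by a fair coin. In its first round it obtains $\mathbf z$ and $V$. In its second round it runs $\mathcal R$, obtaining the correct answers with probability at least $1-2\delta$.

If helpful tuples have probability at least $\delta$, the advice is good with probability at least $\delta/(2n)$. Otherwise it is good with probability at least $(1/2-2\delta)/(4n)$. Both bounds are at least $1/(96n^2)$.

Choose $R$ independent coin strings for sampling $W$. Score any advice by the $\lceil R/6\rceil$th largest of its $R$ resulting values. Advice has polynomial length. By Hoeffding's inequality and a union bound, for a suitable polynomial $R$ the following holds with probability at least $0.9$: every advice string scores at most $12Z$, and every good one scores at least $2^{-11}Z$.

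Apply Lemma 4.1 with $m=96n^2$, and output the larger of 1 and the score obtained. With probability at least $3/4$ this lies between $2^{-11}Z$ and $12Z$. If $Z<2^{11}$, the upper bound holds by the same argument and the lower bound is automatic. □

This also characterizes $\mathcal{DOM}$-easiness in its original, deterministic sense. Write prP, prRP and prBPP for the promise versions of P, RP and BPP.

**Corollary 4.3** *Let $\mathcal F$ be a closed family containing a set with at least two elements. Then* `min circuit`$(\mathcal F)$ *is $\mathcal{DOM}$-easy if and only if $\mathcal F$ has an FPRAS and* prBPP = prP.

**Proof:** Suppose that the problem is $\mathcal{DOM}$-easy. Theorem 4.2 gives an FPRAS. Fixing a longest prefix with at least two extensions gives a two-element set of $\mathcal F$, whose powers are copies of Boolean cubes. Given a circuit accepting at least half of its inputs, assign cost 0 to an $N$-tuple of inputs if one of them is accepted, and cost 1 otherwise. For polynomial $N$, (∗) yields an accepted input. Thus prRP = prP, which implies prBPP = prP [5].

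Conversely, an FPRAS lets us find a solution of ratio at least $3/4$ in randomized polynomial time. By sampling, it also lets us distinguish such solutions from vectors that are infeasible or have ratio below $1/2$. Goldreich [11] proved that, if prBPP = prP, a search problem with such a finder and such a promise test has a deterministic polynomial time algorithm whose output is never a no-instance of the test. This algorithm has ratio $1/2$. □

## 5 Boolean Constraint Problems

A *language* $\Gamma$ is a finite set of functions $f:\{0,1\}^r\to\mathbb Q\cup\{\infty\}$. The *domain* of $f$, assumed nonempty, is the set on which it is finite. In `VCSP`$(\Gamma)$ we minimize a sum of functions from $\Gamma$, applied to tuples of not necessarily distinct variables, with nonnegative rational weights. As usual $0\cdot\infty=\infty$, so a term of weight 0 imposes its domain as a constraint. The feasible solutions are the assignments of finite cost.

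The language *admits* a list $\langle o_1,\dots,o_k\rangle$ of $k$-ary operations, applied coordinatewise, if $\sum_if(o_i(a_1,\dots,a_k))\le\sum_if(a_i)$ for all $f\in\Gamma$ and all $a_1,\dots,a_k$. Write Mj for ternary majority and Mn for the ternary sum modulo 2. Call $\Gamma$ *solvable* if it admits one of
$$\langle0\rangle,\ \langle1\rangle,\ \langle\wedge,\wedge\rangle,\ \langle\vee,\vee\rangle,\ \langle\wedge,\vee\rangle,\ \langle \mathrm{Mj},\mathrm{Mj},\mathrm{Mj}\rangle,\ \langle \mathrm{Mn},\mathrm{Mn},\mathrm{Mn}\rangle,\ \langle \mathrm{Mj},\mathrm{Mj},\mathrm{Mn}\rangle .$$
By [6, Theorem 7.1], `VCSP`$(\Gamma)$ can be solved exactly in polynomial time if $\Gamma$ is solvable, and is NP-hard otherwise.

Call $\Gamma$ *affine* if all its domains are closed under Mn, a *lattice language* if they are closed under $\wedge$ and $\vee$, and *symmetric* if they are closed under complementation $a\mapsto\bar a$. A symmetric language is *balanced* if its domains contain $\mathbf 0$ and $\mathbf 1$ and, for some $p\in[0,1]$,
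$$pf(\mathbf 0)+(1-p)f(\mathbf 1)\le\tfrac12\big(f(a)+f(\bar a)\big)\quad\text{for all }f\in\Gamma\text{ and all }a. \tag{1}$$

**Theorem 5.1** *If $\Gamma$ is solvable, affine or balanced, then* `VCSP`$(\Gamma)$ *is $\mathcal{DOM}$-easy. Otherwise:*

(a) *if $\Gamma$ is a lattice language, then* `VCSP`$(\Gamma)$ *has polynomial size circuits with inverse polynomial domination ratio if and only if polynomial size circuits can approximate* #BIS;

(b) *if $\Gamma$ is not a lattice language, then* `VCSP`$(\Gamma)$ *is $\mathcal{DOM}$-hard unless P=NP.*

We need two lemmas. Say that $\Gamma$ *defines* a relation if, for some system of constraints with auxiliary variables, each tuple of the relation has exactly one satisfying extension and other tuples have none. Let $a[x,y]$ be the tuple obtained from $a$ by replacing each 0 by $x$ and each 1 by $y$. Put
$$\mathrm{IMP}=\{00,01,11\},\quad \mathrm{NAND}=\{00,01,10\},\quad T=\{000,101,011\}.$$

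A *reward* is a finite unary cost $u$ with $u(1)<u(0)$. NAND and a reward express `max independent set`, through an order-preserving bijection of feasible solutions. That problem is $\mathcal{DOM}$-hard unless P=NP [13, Corollary 3.2].

The first lemma is a form of an implementation result in [7]; see also [9].

**Lemma 5.2** *If a relation $R$ contains $\mathbf 0$ and is not affine, then substituting variables and the constant 0 in $R$ yields* IMP, NAND *or $T$.*

**Proof:** Choose $a,b\in R$ with $a\oplus b\notin R$. Substitute $0,x,y,z$ at the positions where $a_ib_i$ is $00,10,01,11$, respectively. The resulting relation contains $000,101,011$ but not $110$. Setting $x=0$ or $y=0$ gives an implication, unless the three unit vectors are all present or all absent. If they are present, $z=0$ gives NAND. If they are absent, the relation is $T$ or $T\cup\{111\}$. In the last case, identifying $y$ with $z$ gives IMP. □

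**Lemma 5.3** *Let $\Gamma$ be neither solvable, affine nor symmetric. Then one of the following holds.*

(i) *$\Gamma$ is not a lattice language, and* `VCSP`$(\Gamma)$ *is $\mathcal{DOM}$-hard unless P=NP.*

(ii) *An inverse polynomial ratio for* `VCSP`$(\Gamma)$ *yields one for instances in which constants may be used as arguments. This holds both for polynomial time algorithms and for polynomial size circuits.*

**Proof:** Say that $\Gamma$ *favours* $b$ if some system of constraints has a variable $z$ with more solutions having $z=b$ than $z=1-b$. Choose a domain $R$ and $a\in R$ with $\bar a\notin R$. The relation $A(x,y)=R(a[x,y])$ contains $01$ but not $10$.

Suppose that $\Gamma$ does not favour both values. Then $A$ is neither IMP nor $\{01\}$, so $A(x,x)$ forces a constant. Exchanging 0 and 1 if necessary, assume that it forces 0. Then $\Gamma$ does not favour 1. Every domain $R'$ contains $\mathbf 0$, since otherwise $R'(a'[0,y])$ would force $y=1$ for $a'\in R'$. Both IMP and $T$ favour 1, so Lemma 5.2 yields NAND. In particular, $\Gamma$ is not a lattice language. As $\Gamma$ does not admit $\langle0\rangle$, some $f$ and $a'$ satisfy $f(a')<f(\mathbf 0)$. Then $f(a'[0,y])$ is a reward, and (i) holds.

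Suppose now that $\Gamma$ favours both values. Since it admits neither $\langle0\rangle$ nor $\langle1\rangle$, identifying variables gives binary costs $g_0,g_1$ with $g_b(0,1)<g_b(b,b)$. If $g_0(0,1)<g_0(1,1)$, put $h=g_0$. Otherwise $g_0(1,1)<g_0(0,0)$, and we put $h(x,y)=Kg_0(y,y)+g_1(x,y)$ for a large constant $K$. In both cases $h(0,1)$ is smaller than $h(0,0)$ and $h(1,1)$.

Let $J$ be a feasible instance with constants and $k$ variables. Replace the constants by variables $z_0,z_1$ and impose $A(z_0,z_1)$. Attach to each $z_b$ a total of $N$ copies of a system favouring $b$, using fresh auxiliary variables. Call a solution *proper* if $(z_0,z_1)=(0,1)$. Add $h(z_0,z_1)$ with a weight large enough to make every improper solution worse than every proper one.

Each solution of $J$ has the same number of proper extensions. The improper solutions form a fraction at most $2^{k+1}\lambda^N$, where $\lambda<1$ is a constant. If $N$ is a large constant times the length of $J$, this fraction is below $q/2$, where $q$ is the guaranteed ratio on the new instance. By (∗), the output is proper. Its restriction to $J$ has ratio at least $q/2$. □

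**Proof of Theorem 5.1:** *The easy cases.* Solvable languages allow ratio 1. If $\Gamma$ is balanced, return the better of $\mathbf 0$ and $\mathbf 1$. By (1) it matches or beats a member of every complementary pair, so it has ratio at least $1/2$.

If $\Gamma$ is affine, parametrize the feasible set bijectively by a vector space over $GF(2)$. Extend each function by 0 outside its domain and expand it in characters. The cost becomes $c+g$, where $g$ is an explicit combination of $m=O(L)$ distinct nontrivial characters. The method of conditional expectations finds a solution of cost at most $c$. If $g=0$, it is optimal. Otherwise let $\gamma$ be the largest absolute coefficient of $g$. Then $g\le m\gamma$ and $\mathbb E\max(g,0)=\mathbb E|g|/2\ge\gamma/2$. Hence $\Pr[g>0]\ge1/(2m)$.

From now on, $\Gamma$ is neither solvable, affine nor balanced.

*Part (a).* Counting the solutions of lattice constraints, with some values prescribed, has an approximation-preserving reduction to #BIS [9, Theorem 3]. So Proposition 2.1 gives the "if" direction.

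For the converse, note that a symmetric lattice language would be affine. Hence Lemma 5.3 lets us use constants. Take a non-affine domain $R$, with least element $a$ and greatest element $c$. Some $b\in R$ has $a\oplus b\oplus c\notin R$. Otherwise $R$ would be a Boolean algebra on its nonconstant coordinates, and so affine. Substitute constants for the constant coordinates and the entries of $b[x,y]$ for the others. This gives IMP, that is, $x\le y$.

Let $X_b$ consist of the systems of such inequalities with a designated variable $v$ for which $v=b$ has at least twice as many solutions as $v=1-b$. Both numbers are positive. Approximate counting with an NP oracle separates $X_0$ and $X_1$. Let $Q$ ask whether an instance of `VCSP`$(\Gamma)$ has a solution of cost at most a given bound.

Given hints $z_{ij}$, the circuit $H$ adds them to this instance, identifying the designated variable of $z_{ij}$ with the $i$th variable and keeping all other variables fresh. It then runs the domination circuit. If the hints encode a witness $w$, every other assignment to the original variables has at most $2^{-N}$ times as many extensions as $w$. So at most a fraction $2^{s-N}$ of the feasible solutions exceeds the bound. For $N$ a large multiple of $s$, (∗) shows that $H$ finds a witness. By Lemma 3.1, polynomial size circuits separate $X_0$ and $X_1$.

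Now let $P$ be a system of inequalities with $k$ variables and $Z$ solutions. Take $t$ disjoint copies of $P$, require all their variables to be at most $v$, and require $v$ to be at most each of $j$ new variables. There are $Z^t$ solutions with $v=1$ and $2^j$ with $v=0$. Trying $j=0,\dots,tk+1$ determines $Z^t$ within a factor 4, and hence $Z$ within a factor $4^{1/t}$. Thus circuits can approximately count down-sets, which is equivalent to approximating #BIS [8].

*Part (b), when $\Gamma$ is not symmetric.* By Lemma 5.3 we may use constants. Some domain contains $a,b$ but omits $a\wedge b$ or $a\vee b$. Fix the positions where $a$ and $b$ agree, and identify the remaining positions of each of the two types. We obtain NAND, OR or disequality.

In the last case we can negate variables. After negating some arguments, a non-affine domain contains $\mathbf 0$, and Lemma 5.2 applies. With negation available, each of its outcomes defines NAND. Exchanging 0 and 1 if necessary, we may therefore assume that NAND is defined.

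If $f(b)<f(a)<\infty$ for some $f$ and some $a\le b$, substitution gives a reward and we are done. Otherwise every function is nondecreasing on its domain. Since $\Gamma$ does not admit $\langle\wedge,\wedge\rangle$, some domain is not closed under $\wedge$. This gives OR or disequality, and OR together with NAND also defines disequality.

Any two different finite values of a function now yield a reward, by substituting constants, a variable and its negation. If no function has two such values, all feasible solutions are optimal. A domination algorithm then solves the NP-hard problem `VCSP`$(\Gamma)$ exactly.

*Part (b), when $\Gamma$ is symmetric.* Suppose that some domain omits $\mathbf 0$, and hence $\mathbf 1$. It is closed under neither $\wedge$ nor $\vee$. The domains are not all closed under Mn. They are not all closed under Mj either, since
$$\mathrm{Mn}(x,y,z)=\mathrm{Mj}\big(\overline{\mathrm{Mj}(x,y,z)},\ \mathrm{Mj}(x,y,\bar z),\ z\big).$$
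This excludes all six tractable cases of Schaefer's theorem [20], so even finding a feasible solution is NP-hard.

Assume, then, that all domains contain $\mathbf 0$ and $\mathbf 1$. Since (1) fails for every $p$, the minimax theorem gives rational weights $\lambda_{f,a}\ge0$, indexed by the pairs with $f(a)<\infty$, such that
$$h(x,y)=\sum_{f,a}\lambda_{f,a}\big(f(a[x,y])+f(a[y,x])\big)$$
satisfies $h(0,1)=h(1,0)<\min\{h(0,0),h(1,1)\}$. Put $\kappa_b=h(b,b)-h(0,1)>0$.

Use a variable $r$ in place of the constant 0 in Lemma 5.2. By symmetry, we obtain IMP, NAND or $T$ on the differences $x\oplus r$, $y\oplus r$, $z\oplus r$. In each case $\Gamma$ defines the relation $r\in\{x,y\}$. For NAND this is immediate, for IMP we permute the arguments, and for $T$ the variable $z$ is uniquely determined.

Given a graph $G$, take variables $r,r'$ and $x_v,x'_v$ for each vertex $v$. For each edge $uv$, impose $r\in\{x_u,x_v\}$ and $r'\in\{x'_u,x'_v\}$. Thus $S=\{v:x_v\ne r\}$ and $S'=\{v:x'_v\ne r'\}$ range freely over the independent sets of $G$. Add $N$ variables, each required to belong to $\{r,r'\}$. Less than a fraction $2^{-N}$ of the solutions then have $r=r'$. Use the cost
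$$Kh(r,r')+\sum_v\big(h(r,x_v)+h(r',x'_v)\big),$$
with $K$ large enough that these solutions are worse than all others. When $r\ne r'$, the cost is a constant minus $\kappa_r|S|+\kappa_{r'}|S'|$.

Suppose that we have an inverse polynomial ratio $q$, and choose a polynomial $N$ with $2^{-N}<q/2$. The output has $r\neq r'$. Let $m$ be the size of the larger of its two independent sets. Any solution with $r\ne r'$ and $|S|,|S'|>m$ beats the output. Hence a uniform independent set has size at most $m$ with probability at least $q/4$. So `max independent set` is $\mathcal{DOM}$-easy, which implies P=NP. □

The language consisting of the constraint $x\le y$ and a unit cost for $x=y$ falls under part (a). This gives the following:

**Corollary 5.4** *Consider* `max cut` *in which one side must be a down-set of a given partial order. It has polynomial size circuits with inverse polynomial domination ratio if and only if polynomial size circuits can approximate* #BIS.

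## 6 Further Research

Theorem 3.2 uses costs of degree 4. Linear costs can be minimized exactly over down-sets by a minimum cut computation, so degree 1 does not suffice unless #BIS can be approximated by polynomial size circuits. We do not know whether degree 2 or 3 suffices for every closed family.

Theorem 3.2 and Theorem 5.1(a) are nonuniform, and the uniform proof of Theorem 4.2 needs costs computed by general circuits. It remains open whether a polynomial time algorithm with inverse polynomial ratio for the problem of Corollary 5.4 would give an FPRAS for #BIS.

Finally, Corollary 4.3 shows that deterministic domination for arbitrary costs requires general derandomization. For costs of bounded degree, a deterministic approximate counting scheme might be enough. The case $\Delta\le5$ of Corollary 3.3 is a natural first test.
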